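# Tracking specialized experts with one derivative

Claude

*Autonomous unpublished manuscript*

*A short proof of the regret bounds for the fixed-share and specialist aggregation rules*

**Abstract.** Devaine, Gaillard, Goude and Stoltz bounded the regret of a fixed-share rule and of the specialist rule when experts may be inactive. We prove both bounds from first principles, with the same constants and for all values of the parameters. The proof places one affine function between $e^x$ and a constant multiple of $e^x$, and then follows the weight of the comparison expert. It needs no distribution over sequences of experts and does not invoke Hoeffding's lemma. Besides $1+z\le e^z$, its only analytic step is to read off the sign of one first derivative.

## 1 Introduction and motivation

In prediction with specialized experts, a forecaster combines advice from a set of experts that changes from round to round. The model goes back to Blum (1997) and Freund et al. (1997). Devaine et al. (2013) applied it to electricity consumption and established two guarantees for bounded convex losses. Their Theorem 2 compares the specialist rule with a fixed expert. Their Theorem 3, which we regard as the main one, compares a version of the fixed-share rule of Herbster and Warmuth (1998) with any sequence of active experts having few shifts.

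Their proof of Theorem 3 builds a Markov prior on all sequences of experts. It shows by induction that the rule implements exponential weights for that prior, and then quotes a regret bound for exponential weights. For experts that are always active, a shorter route follows the weights directly; see Herbster and Warmuth (1998) and Cesa-Bianchi et al. (2012). For bounded convex losses, both routes obtain the constant $1/8$ from the lemma of Hoeffding (1963). On the shorter route, that lemma is the only step that is not bookkeeping.

#### Contributions and outline

We take the shorter route, check that it accommodates inactive experts, and simplify its one substantial step. Section 2.1 obtains the constant $1/8$ by applying a scalar inequality of Delyon (2009), reproved there in one line, around the midpoint of the range of the losses. Sections 2.2–2.4 state the rules and their guarantees, numbered as in Devaine et al. (2013). Section 2.5 compares the argument with earlier ones.

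The complete proof of the main theorem consists of Section 2.1 and Appendix B. It uses no outside result.

## 2 Aggregation of specialized experts: An analysis from first principles

There are $N$ experts and $T$ rounds. Let $\mathcal X$ be the set of probability vectors on $\{1,\dots,N\}$, and let $\delta_j$ be the Dirac mass at $j$. At round $t$ a nonempty set $E_t$ of active experts is announced. The rule picks $\boldsymbol p_t\in\mathcal X$ supported on $E_t$, and a loss function $\ell_t:\mathcal X\to\mathbb R$ is revealed. For $j\in E_t$ we write
$$
\ell_{j,t}=\ell_t(\delta_j)\qquad\text{and}\qquad r_{j,t}=\ell_t(\boldsymbol p_t)-\ell_{j,t}.
$$

The theorems use the following assumption.

**(H)** *For each $t$, the function $\ell_t$ is convex and the numbers $\ell_{i,t}$, $i\in E_t$, lie in an interval of length $L$.*

The interval may depend on $t$. Theorems 2 and 3 of Devaine et al. (2013) correspond to the interval $[0,L]$. Throughout, $\eta>0$ is the learning rate and
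$$
\varepsilon=\eta^2L^2/8 .
$$

### 2.1 Controlling a single round

**Lemma 1.** *Let $h\ge0$ and $A(x)=e^{h^2/6}\,(1+x+h^2/3)$. Then*
$$
e^x\le A(x)\le e^{x+h^2/2}\qquad\text{for } |x|\le h .
$$

*Proof.* The derivative
$$
\frac{d}{dx}\Bigl[\bigl(1+x+x^2/3\bigr)\,e^{-x+x^2/6}\Bigr]=\frac{x^3}{9}\,e^{-x+x^2/6}
$$
has the sign of $x$. The bracket is therefore at least its value $1$ at $x=0$, that is,
$$
e^x\le e^{x^2/6}\,\bigl(1+x+x^2/3\bigr). \tag{1}
$$
Both factors on the right are positive, so replacing $x^2$ by $h^2$ gives the first inequality. The second is $1+z\le e^z$ with $z=x+h^2/3$. ∎

Assume (H), and let $c$ be the midpoint of the interval at round $t$. Put $h=\eta L/2$ and $x_i=\eta(c-\ell_{i,t})$, so that $|x_i|\le h$ and $h^2/2=\varepsilon$. Let $\bar x=\sum_{i\in E_t}p_{i,t}x_i$. Since $A$ is affine,
$$
\sum_{i\in E_t}p_{i,t}\,e^{x_i}\le A(\bar x)\le e^{\bar x+\varepsilon}.
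$$
Convexity of $\ell_t$ gives $\bar x\le\eta\bigl(c-\ell_t(\boldsymbol p_t)\bigr)$. Dividing by $e^{\eta c}$, we obtain for any rule
$$
Z_t:=\sum_{i\in E_t}p_{i,t}\,e^{-\eta\ell_{i,t}}\le e^{-\eta\ell_t(\boldsymbol p_t)+\varepsilon}. \tag{2}
$$

### 2.2 Regret against fixed experts

A rule $\mathcal A$ is compared with expert $j$ on the rounds where $j$ is active:
$$
R_T(\mathcal A,j)=\sum_{t\le T:\ j\in E_t}r_{j,t},\qquad R_0(\mathcal A,j)=0 .
$$

#### The exponentially weighted average rule

The rule $\mathcal E_\eta$ gives each $j\in E_t$ a probability proportional to $e^{\eta R_{t-1}(\mathcal E_\eta,j)}$.

**Theorem 1.** *Under* (H), *every expert $j$ satisfies*
$$
R_T(\mathcal E_\eta,j)\le\frac{\ln N}{\eta}+\frac\eta8L^2T .
$$

Devaine et al. (2013) deduce this bound from Cesa-Bianchi and Lugosi (2003), with $1/2$ in place of $1/8$.

#### The specialist rule

The rule $\mathcal S_\eta$ is given in Figure 1.

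> *Start* with $w_{j,1}=1/N$ for all $j$.
>
> *At round $t$:*
>
> 1. Play $p_{j,t}=w_{j,t}\big/\sum_{i\in E_t}w_{i,t}$ for $j\in E_t$.
> 2. Set $w_{j,t+1}=w_{j,t}\,e^{-\eta\ell_{j,t}}/Z_t$ for $j\in E_t$, and $w_{j,t+1}=w_{j,t}$ otherwise.

**Figure 1.** The rule $\mathcal S_\eta$, with $Z_t$ as in (2).

**Theorem 2.** *Under* (H), *every expert $j$ satisfies*
$$
R_T(\mathcal S_\eta,j)\le\frac{\ln N}{\eta}+\frac\eta8L^2T .
$$

Both theorems are proved in Appendix A. Optimizing over $\eta$ turns either bound into $L\sqrt{(T/2)\ln N}$.

### 2.3 Regret against fixed convex combinations

For $\boldsymbol q\in\mathcal X$, let $\boldsymbol q(E)=\sum_{j\in E}q_j$, and let $\boldsymbol q^E$ be $\boldsymbol q$ conditioned on $E$. Define
$$
R_T(\mathcal A,\boldsymbol q)=\sum_{t=1}^T\boldsymbol q(E_t)\Bigl(\ell_t(\boldsymbol p_t)-\ell_t\bigl(\boldsymbol q^{E_t}\bigr)\Bigr),
$$
omitting the rounds with $\boldsymbol q(E_t)=0$. We use the standard linearization (Cesa-Bianchi and Lugosi, 2006, Section 2.5), under the following assumption.

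**(G)** *Each $\ell_t$ is convex and has at $\boldsymbol p_t$ a subgradient $\boldsymbol g_t$ with $\|\boldsymbol g_t\|_\infty\le G$.*

Let $\mathcal A^{\rm grad}$ be the rule $\mathcal A$ run on the linear losses $\widetilde\ell_t(\boldsymbol q)=\boldsymbol g_t\cdot\boldsymbol q$. These losses satisfy (H) with $L=2G$, and
$$
\ell_t(\boldsymbol p_t)-\ell_t(\boldsymbol q)\le\widetilde\ell_t(\boldsymbol p_t)-\widetilde\ell_t(\boldsymbol q)\qquad\text{for all }\boldsymbol q\in\mathcal X. \tag{3}
$$
Writing $\widetilde R_T$ for regret measured with the $\widetilde\ell_t$, we get from (3) and linearity
$$
R_T(\mathcal A^{\rm grad},\boldsymbol q)\le\sum_{j=1}^Nq_j\,\widetilde R_T(\mathcal A^{\rm grad},j).
$$
Theorems 1 and 2 hold for every loss sequence satisfying (H), so they apply although $\widetilde\ell_t$ depends on $\boldsymbol p_t$.

**Corollary 1.** *Under* (G), *both $\mathcal E_\eta^{\rm grad}$ and $\mathcal S_\eta^{\rm grad}$ have regret at most $(\ln N)/\eta+\eta G^2T/2$ against every $\boldsymbol q\in\mathcal X$.*

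### 2.4 Regret against sequences with few shifts

Let $\mathcal L_m$ be the set of sequences $j_1^T=(j_1,\dots,j_T)\in E_1\times\dots\times E_T$ such that $j_t\ne j_{t+1}$ for at most $m$ values of $t$. The regret against such a sequence is
$$
R_T(\mathcal A,j_1^T)=\sum_{t=1}^Tr_{j_t,t}.
$$
Figure 2 gives the fixed-share rule $\mathcal F_{\eta,\alpha}$ of Devaine et al. (2013).

> *Start* with $w_{j,0}=1/|E_1|$ for $j\in E_1$, and $w_{j,0}=0$ otherwise.
>
> *At round $t$:*
>
> 1. Play $p_{j,t}=w_{j,t-1}\big/\sum_iw_{i,t-1}$.
> 2. (Loss update.) Set $v_{i,t}=w_{i,t-1}\,e^{-\eta\ell_{i,t}}$ for $i\in E_t$, and $v_{i,t}=0$ otherwise.
> 3. (Share update, if $t<T$.) Set $w_{j,t}=0$ for $j\notin E_{t+1}$. For $j\in E_{t+1}$ set
> $$w_{j,t}=(1-\alpha)\,v_{j,t}+\frac1{|E_{t+1}|}\Biggl(\sum_{i\in E_t\setminus E_{t+1}}v_{i,t}+\alpha\sum_{i\in E_t\cap E_{t+1}}v_{i,t}\Biggr).$$

**Figure 2.** The rule $\mathcal F_{\eta,\alpha}$.

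**Theorem 3 (main theorem).** *Assume* (H). *For all $\eta>0$, $\alpha\in[0,1]$, $m\in\{0,\dots,T-1\}$ and $j_1^T\in\mathcal L_m$,*
$$
R_T(\mathcal F_{\eta,\alpha},j_1^T)\le\frac{m+1}{\eta}\ln N+\frac1\eta\ln\frac1{\alpha^m(1-\alpha)^{T-m-1}}+\frac\eta8L^2T ,
$$
*with the conventions $0^0=1$ and $\ln(1/0)=+\infty$.*

The proof is in Appendix B.

*Remark 1.* The original proof gives the bound with the exact number of shifts in place of $m$. That bound is nondecreasing in the number of shifts only when $\alpha/N\le1-\alpha$. Appendix B treats "at most $m$ shifts" directly, for every $\alpha$.

Now let $\mathcal C_m$ be the set of sequences $\boldsymbol q_1^T$ in $\mathcal X$ that change value at most $m$ times, with each $\boldsymbol q_t$ supported on $E_t$. Put $R_T(\mathcal A,\boldsymbol q_1^T)=\sum_t\bigl(\ell_t(\boldsymbol p_t)-\ell_t(\boldsymbol q_t)\bigr)$. Appendix C derives the following consequence.

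**Corollary 2.** *Assume* (G). *For all $\eta,\alpha,m$ as in Theorem 3 and all $\boldsymbol q_1^T\in\mathcal C_m$,*
$$
R_T(\mathcal F^{\rm grad}_{\eta,\alpha},\boldsymbol q_1^T)\le\frac{m+1}{\eta}\ln N+\frac1\eta\ln\frac1{\alpha^m(1-\alpha)^{T-m-1}}+\frac\eta2G^2T .
$$

### 2.5 Review of earlier proofs

#### Analyses of fixed share

Earlier analyses fall into two groups. The first views the rule as exponential weights over sequences of experts. It includes Vovk (1999), Cesa-Bianchi and Lugosi (2006, Section 5.2) and Devaine et al. (2013). It continues with Mourtada and Maillard (2017), for growing sets of experts, and with Hu (2026). We need neither the prior on sequences nor the proof that two algorithms coincide.

The second group follows the weights directly. It includes Herbster and Warmuth (1998), Bousquet and Warmuth (2002) and Cesa-Bianchi et al. (2012), all for experts that are always active. The simplest earlier argument we know for bounded losses is the last of these, specialized to Dirac comparators. It consists of Hoeffding's lemma followed by a telescoping sum.

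The chaining in Appendix B is the telescoping of this second group, and inequality (5) there is all that inactive experts require. Likewise, the telescoping for Theorem 2 is that of Devaine et al. (2013). We claim no novelty for these steps. The saving over the direct arguments lies in the step they import, namely (2), which is a form of Hoeffding's lemma.

#### The constant 1/8

Hoeffding's lemma has two standard proofs, found for instance in Raginsky and Sason (2012, Lemma 2.2.1) and in Rigollet and Hütter (2023, Lemma 1.8). Table 1 compares them with Section 2.1. The familiar shortcuts, such as symmetrization or $e^{-x}\le1-x+x^2$, lose the constant and do not give Theorem 3 as stated.

**Table 1.** Three ways to reach (2).

| | Chord proof | Change-of-measure proof | Section 2.1 |
|---|---|---|---|
| Auxiliary distribution | two-point law | tilted laws | none |
| Function differentiated | $\ln(1-p+pe^s)-ps$, for every $p$ | $\ln\mathbb E\,e^{sX}$, for every $X$ | one fixed function |
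| Derivatives taken | two | two | one |
| Further inequality | $\tau(1-\tau)\le1/4$ | variance $\le L^2/4$ | $1+z\le e^z$ |
| Taylor's formula or double integration | yes | yes | no |

Inequality (1) is due to Delyon (2009), who used it for self-normalized concentration of centered variables; see also Howard et al. (2020). The idea of averaging an affine majorant of the exponential is already in Hoeffding (1963), where the majorant is the chord.

What we add is to apply (1) around the midpoint of the range. Centering at the mean gives only $|x|\le\eta L$, and the factor $e^{x^2/6}$ alone can then exceed $e^\varepsilon$. Centering at the midpoint gives $|x|\le h=\eta L/2$, and the two costs $h^2/6$ and $h^2/3$ add up to exactly $\varepsilon$. We know of no earlier derivation of the constant $1/8$ along these lines, though so short an argument may have been noticed before.

## 3 Conclusions

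The three theorems and two corollaries of Devaine et al. (2013) follow from the affine bound of Lemma 1. For the main theorem, the loss update multiplies the normalized weight of the comparison expert by at least $e^{\eta r-\varepsilon}$, where $r$ is the regret of the round. The share update costs a factor no worse than $1-\alpha$, or $\alpha/N$ at a shift. The regret bound expresses that this weight never exceeds one.

## A Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The sum $\sum_je^{\eta R_t(\mathcal E_\eta,j)}$ equals $N$ at $t=0$. Round $t$ leaves its inactive terms unchanged. It multiplies the total of its active terms by
$$
\sum_{j\in E_t}p_{j,t}\,e^{\eta r_{j,t}}=Z_t\,e^{\eta\ell_t(\boldsymbol p_t)},
$$
which is at most $e^\varepsilon$ by (2). Hence $e^{\eta R_T(\mathcal E_\eta,j)}\le Ne^{\varepsilon T}$ for every $j$. Take logarithms. ∎

*Proof of Theorem 2.* The update preserves the total weight of $E_t$, so the weights always sum to one. By (2), it multiplies the weight of an active expert $j$ by at least $e^{\eta r_{j,t}-\varepsilon}$. Inactive weights do not move, so
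$$
1\ge w_{j,T+1}\ge\frac1N\,e^{\eta R_T(\mathcal S_\eta,j)-\varepsilon T}.
$$
Take logarithms. ∎

## B Proof of Theorem 3

*Proof.* Let $u_{j,t}=v_{j,t}\big/\sum_iv_{i,t}$ be the normalized weights after the loss update. By (2),
$$
u_{j,t}=p_{j,t}\,e^{-\eta\ell_{j,t}}/Z_t\ \ge\ p_{j,t}\,e^{\eta r_{j,t}-\varepsilon}\qquad(j\in E_t). \tag{4}
$$

The share update lets each $j\in E_{t+1}$ keep $(1-\alpha)v_{j,t}$. It splits all the remaining weight, which is at least a fraction $\alpha$ of the total, evenly over $E_{t+1}$. The total is unchanged, and dividing by it gives
$$
p_{j,t+1}\ \ge\ (1-\alpha)\,u_{j,t}+\alpha/N\qquad(j\in E_{t+1}). \tag{5}
$$

Fix $j_1^T\in\mathcal L_m$. Mark exactly $m$ of the rounds $1,\dots,T-1$, including all those with $j_t\neq j_{t+1}$. Set $\gamma_t=\alpha/N$ at marked rounds and $\gamma_t=1-\alpha$ at the others. Then (5) gives
$$
p_{j_{t+1},t+1}\ \ge\ \gamma_t\,u_{j_t,t}, \tag{6}
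$$
using $u_{j_t,t}\le1$ at marked rounds and $j_{t+1}=j_t$ at the others. Start from $p_{j_1,1}\ge1/N$ and apply (4) and (6) alternately:
$$
1\ \ge\ u_{j_T,T}\ \ge\ \frac1N\Bigl(\frac\alpha N\Bigr)^{m}(1-\alpha)^{T-m-1}\,e^{\eta R_T(\mathcal F_{\eta,\alpha},\,j_1^T)-\varepsilon T}.
$$
Take logarithms and divide by $\eta$. ∎

## C Proof of Corollary 2

*Proof.* Fix $\boldsymbol q_1^T\in\mathcal C_m$, and split the rounds into at most $m+1$ intervals on which it is constant. On an interval $I$ where its value is $\boldsymbol q$, choose $j$ in the support of $\boldsymbol q$ to minimize $\sum_{t\in I}\widetilde\ell_t(\delta_j)$. This expert is active throughout $I$, and by linearity
$$
\sum_{t\in I}\widetilde\ell_t(\delta_j)\le\sum_{t\in I}\widetilde\ell_t(\boldsymbol q).
$$
These choices form a sequence $j_1^T\in\mathcal L_m$. By (3),
$$
R_T(\mathcal F^{\rm grad}_{\eta,\alpha},\boldsymbol q_1^T)\le\widetilde R_T(\mathcal F^{\rm grad}_{\eta,\alpha},j_1^T).
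$$
Apply Theorem 3 to the losses $\widetilde\ell_t$, with $L=2G$. ∎
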